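# Multiparametric optimization: undecidability and the failure of local codes for Karush–Kuhn–Tucker sets in three or more variables

Claude

*Autonomous unpublished manuscript*

We study the set of Karush–Kuhn–Tucker points of smooth parametric problems with $n$ state variables and inequality constraints, under the Mangasarian–Fromovitz constraint qualification. The numbers of constraints and parameters are not bounded. For every $n\ge3$, no algorithm decides whether two stable germs of this set are related by a homeomorphism preserving the active index sets. This holds already for linear programs with rational data. The number of their semialgebraic types is a finite but noncomputable function of the number of constraints. For $n\le2$ the problem is decidable and the number is computable.

We also consider arbitrary codes built from semialgebraic tests on a bounded number of constraints at a time. For $n\ge4$, every such refinement of the combinatorial partition code still has, stably, all real algebraic singularities defined over the integers. For $n\ge3$, no such code that records the active index set gives a Whitney stratification for all generic problems.

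**Keywords:** Parametric optimization, partition code, stable singularity, undecidability

## 1. Introduction

Let $\mathcal G=\{1,\dots,q\}$. For $y\in\mathbb R^p$ consider the problem

$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid x\in\mathbb R^n,\ g_i(x,y)\ge0,\ i\in\mathcal G\,\}$$

with $C^\infty$ data. Spaces of data carry the Whitney topologies. Let $\mathcal G_0(x,y)$ be the set of active constraints. The *Karush–Kuhn–Tucker set* $\Sigma$ consists of the feasible pairs $(x,y)$ that satisfy

- **KKT:** $D_xf\in\operatorname{cone}\{D_xg_i\mid i\in\mathcal G_0\}$, where $\operatorname{cone}\emptyset=\{0\}$;
- **MFCQ:** some $v\in\mathbb R^n$ satisfies $D_xg_i\,v>0$ for all $i\in\mathcal G_0$.

For generic data, $\Sigma$ is a topological manifold and has a Whitney stratification (see Günzel 2012). Its singularities are its *creases*, the points at which it is not a $C^1$ submanifold. For $p=1$, Jongen, Jonker and Twilt (1986) showed that five types of points describe the generic situation. Two questions arise for larger $p$. Can the singularities still be listed? Can the smooth pieces be described by a combinatorial code?

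Günzel, Jongen and Hirabayashi (1994) examined the second question for the *partition code* $\mathcal X=(\mathcal G_0,\mathcal J)$. Here $\mathcal J$ is the family of minimal sets $I\subset\mathcal G_0$ with $D_xf\in\operatorname{cone}\{D_xg_i\mid i\in I\}$. We call the fibres of a code its *classes*. With $n=4$, $q=33$ and $p=74$, they found a class of $\mathcal X$ with a stable singularity of the form $\xi_1\xi_2=0$. This rules out one code. It leaves open both the use of finer codes and the question of classification. We give negative answers to both, in the following senses.

For the classification it suffices to look at the linear program whose coefficients are its parameters:

$$\mathcal L_{n,q}:\qquad \min\{\,\langle w_0,x\rangle\mid b_i+\langle w_i,x\rangle\ge0,\ i\in\mathcal G\,\},\qquad y=(b,w)\in\mathbb R^q\times(\mathbb R^n)^{q+1}.$$

Let $\Sigma_{n,q}$ be its Karush–Kuhn–Tucker set, and put $\mathbf K_{n,q}=\{y\mid(0,y)\in\Sigma_{n,q}\}$. Every germ of $\Sigma_{n,q}$ is *stable*: it persists, up to a code-preserving diffeomorphism, under all $C^2$-small perturbations of the data (Section 2). Diffeomorphisms of sets are always restrictions of local diffeomorphisms of the ambient spaces.

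**DEFINITION 1.1** *Let $y,y'\in\mathbf K_{n,q}$, and consider homeomorphisms between the germs of $\Sigma_{n,q}$ at $(0,y)$ and $(0,y')$. The points $y,y'$ are called*

- weakly equivalent *if some such homeomorphism maps the crease set onto the crease set;*
- equivalent *if some such homeomorphism preserves $\mathcal G_0$;*
- strongly equivalent *if some such homeomorphism preserves $\mathcal X$ and extends to a semialgebraic bi-Lipschitz homeomorphism germ of the ambient space.*

Each of these relations implies the preceding one (Lemma 2.1).

**THEOREM 1.1**

*(a) Fix $n\ge3$. There is no algorithm which, given $q$ and rational points $y,y'\in\mathbf K_{n,q}$ with the same partition code, answers "yes" whenever they are strongly equivalent and "no" whenever they are not weakly equivalent. In particular, all three relations are undecidable.*

*(b) For $n\le2$, equivalence of rational points is decidable.*

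Let $\nu_n(q)$ be the number of equivalence classes in $\mathbf K_{n,q}$ when the homeomorphisms preserving $\mathcal G_0$ are required to be semialgebraic.

**COROLLARY 1.1** *The number $\nu_n(q)$ is finite. It is a computable function of $q$ if and only if $n\le2$.*

Thus a finite list of types exists for each problem size, but from three variables on not even its length can be computed. We turn to codes.

**DEFINITION 1.2** *A* $k$-local code *is a family $\mathcal Y=(\mathcal Y_T)$ of tests, indexed by the sets $T\subset\mathcal G$ with $|T|\le k$. The test $\mathcal Y_T$ is a semialgebraic function with finitely many values. Its arguments are $(x,y)$ and the values and partial derivatives at $(x,y)$, up to some finite order, of $f$ and of the $g_i$ with $i\in T$.*

The tests may be arbitrarily complicated and may depend on $n,p,q$. The code $\mathcal X$ is $n$-local. So are the signs of all minors of the gradients, and the inertia of the Hessians of the Lagrangian at all extremal multipliers.

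Call a locally finite partition of $\Sigma$ *regular* if $\mathcal G_0$ is constant on each piece and the closure in $\Sigma$ of each piece is a union of pieces. A Whitney stratification with connected strata on which $\mathcal G_0$ is constant is regular (Gibson et al. 1976, Chapter II).

**THEOREM 1.2** *Let $n\ge3$ and $k\ge1$. Let $V\subset\mathbb R^d$ be the zero set of an integer polynomial $F\neq0$ with $F(0)=0$. Then there are $q$, $p$ and a nonempty $C^2$-open set $\mathcal F$ of data with the following property. For every $k$-local code $\mathcal Y$, and all data in a $C^\infty$-open and dense subset of $\mathcal F$ depending on $\mathcal Y$, there are a point $z\in\Sigma$ and a set $R\subset\Sigma$ such that, as germs at $z$:*

*(a) $R$ is diffeomorphic with $V\times\mathbb R^l\times\{0\}$ at the origin, for some $l$, and $\mathcal Y$ is constant on $R$;*

*(b) $R$ is a union of pieces of every regular partition of $\Sigma$;*

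*(c) if $n\ge4$, then $R$ is the class of $\mathcal X$ through $z$.*

Take $F=\xi_1\xi_2$. If $n\ge4$ and $\mathcal Y$ refines $\mathcal X$, then $R$ is locally a class of $\mathcal Y$, and it is not a manifold. If $n\ge3$ and $\mathcal Y$ records $\mathcal G_0$, then the connected components of its classes do not form a Whitney stratification, since by (a) and (b) the stratum through $z$ would coincide locally with $R$.

The closest earlier results are the universality theorems of Mnëv (1988), Günzel (1996a), Richter-Gebert (1996) and Lee and Vakil (2012). They prescribe one realization space, or a selected family of them. That $\mathcal X$ itself has arbitrary algebraic singularities was already announced by Günzel, Jongen and Hirabayashi (1994). Günzel (1996b) bounded the fineness of Whitney stratifications of $\Sigma$ from below, and Günzel (2012) showed that convex quadratic problems exhibit every generic local structure. Bokowski and Sturmfels (1989) showed that realizability of oriented matroids cannot be tested on subconfigurations of bounded size.

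Our theorems need more than a prescribed realization space. Theorem 1.1 requires homeomorphisms of entire germs, and hence control of all classes near a point. Theorem 1.2 requires a singularity that no $k$ constraints can detect. We obtain both by replacing the usual von Staudt constructions with the closing condition of a single rectilinear polygon.

Several ideas come from elsewhere. The source of undecidability is Novikov's theorem on spheres, whose use in real algebraic geometry goes back to Nabutovsky (1989). The counting argument for Corollary 1.1 follows Nabutovsky and Ben-Av (1993). The shares and masks in Section 4 are borrowed from the private circuits of Ishai, Sahai and Wagner (2003).

Section 2 passes to jet-space and settles the case $n\le2$. Sections 3 and 4 contain the remaining proofs. We use Tarski's decision procedure and effective semialgebraic triangulation freely (Basu, Pollack and Roy 2006).

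## 2. The situation in jet-space

As in Günzel, Jongen and Hirabayashi (1994), we use the reduced jet

$$j^1=(g,D_xf,D_xg_1,\dots,D_xg_q),$$

with values $(b,w)$. The set $\mathbf K=\mathbf K_{n,q}$ carries the codes $\mathcal G_0$ and $\mathcal X$. For arbitrary data we have $\Sigma=(j^1)^{-1}(\mathbf K)$, and $j^1$ preserves these codes. Where $j^1$ is a submersion, $\Sigma$ is locally diffeomorphic with the product of $\mathbf K$ and a Euclidean space. After a $C^2$-small perturbation, $j^1$ attains the same value submersively at a nearby point, so such germs are stable.

For $\mathcal L_{n,q}$ the map $(x,y)\mapsto(x,j^1(x,y))$ is a polynomial automorphism. Hence $\Sigma_{n,q}\cong\mathbb R^n\times\mathbf K$. The same is true if $\frac12|x|^2$ is added to the objective function. Euclidean factors do not affect any argument below, and we usually suppress them.

For $I\subset\mathcal G$ put

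$$C_I=\{(b,w)\in\mathbf K\mid b_I=0,\ w_0\in\operatorname{cone}(w_I)\}.$$

Then $\mathcal J(z)$ consists of the minimal $I$ with $z\in C_I$.

**LEMMA 2.1** *(a) $C_I$ is the closure in $\mathbf K$ of $\{\mathcal G_0=I\}$.*

*(b) For $z\in\mathbf K$ the following are equivalent: $z$ is not a crease; $\mathcal G_0(z)\in\mathcal J(z)$; $\mathcal G_0$ is constant on $\mathbf K$ near $z$.*

PROOF. (a) Starting from a point of $C_I$ and raising the $b_i$ with $i\notin I$, we obtain points with $\mathcal G_0=I$. Conversely, pairing the KKT equation with the vector $v$ of MFCQ shows that multipliers are locally bounded. So $C_I$ is closed in $\mathbf K$.

(b) The last two conditions are equivalent by (a). If they hold with $I=\mathcal G_0(z)$, then $w_I$ is linearly independent and the multipliers are positive. Near $z$, the set $\mathbf K$ is then the manifold $\{b_I=0,\ w_0\in\operatorname{span}w_I\}$.

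Otherwise choose $I\in\mathcal J(z)$ and $i\in\mathcal G_0(z)\setminus I$. The function $b_i$ attains its minimum on $\mathbf K$ at $z$, while $\mathbf K$ contains the ray from $z$ in the $b_i$-direction. This is impossible for a $C^1$ submanifold. ■

**LEMMA 2.2** *For $z=(b,w)\in\mathbf K_{n,q}$ define $z^+\in\mathbf K_{n+1,q+1}$ by*

$$b^+=(b,0),\qquad w_0^+=(w_0,1),\qquad w_i^+=(w_i,0)\ \ (i\in\mathcal G),\qquad w_{q+1}^+=(0,1).$$

*A semialgebraic diffeomorphism identifies $\mathbf K_{n+1,q+1}$ at $z^+$ with $\mathbf K_{n,q}\times\{0\}\times\mathbb R^l$ at $(z,0,0)$. The codes correspond by adjoining $q+1$ to $\mathcal G_0$ and to every member of $\mathcal J$.*

PROOF. Near $z^+$ write $w_i=(\bar w_i,0)+s_iw_{q+1}$ for $0\le i\le q$, and use $(b,\bar w,s,w_{q+1})$ as coordinates. The KKT equation becomes

$$\bar w_0=\sum_{i\in\mathcal G}\mu_i\bar w_i,\qquad \mu_{q+1}=s_0-\sum_{i\in\mathcal G}\mu_is_i .$$

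The $\mu_i$ are locally bounded, $s_0$ is near $1$, and the other $s_i$ are near $0$. Hence $\mu_{q+1}>0$. ■

**PROPOSITION 2.1** *For $n\le2$, equivalence of rational points is decidable and $\nu_n$ is computable.*

PROOF. Let $\mathcal N(z)$ be the set of values that $\mathcal X$ takes in every neighbourhood of $z$. By Lemma 2.1(a), equivalent points have the same $\mathcal N$. We show that $\mathcal N(z)=\mathcal N(z')$ implies semialgebraic equivalence. This suffices, since Tarski's procedure computes $\mathcal N(z)$ and decides which sets occur as values of $\mathcal N$.

The set $\mathcal N(z)$ determines the $I$ with $z\in C_I$. So it determines $\mathcal X(z)$, and whether $w_0=0$. Inactive constraints contribute only a Euclidean factor, and we delete them. For $n=1$ we may assume that all $w_i$ with $i\ge1$ are positive, and a translation is the required map.

Let $n=2$. After linear changes of $\mathbb R^2$, MFCQ allows us to write $w_i=s_i(p_i,1)$ with $s_i>0$. On $\mathbf K$, a nonzero $w_0$ has the form $s_0(o,1)$ with $s_0>0$. The code then depends only on $b$ and the signs of the $p_i-o$.

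If $w_0\ne0$ at $z$, then $\mathcal J(z)$ determines these signs up to a reflection. After that reflection, use a translation in the coordinates $b,s,o,p_i-o$.

Suppose $w_0=0$ at $z$. Then $p_i=p_j$ if and only if some code in $\mathcal N(z)$ contains $\{i\}$ and $\{j\}$. For distinct values, $p_j$ lies between $p_i$ and $p_h$ if and only if some code in $\mathcal N(z)$ contains $\{j\}$ and $\{i,h\}$. After a reflection there is therefore an increasing piecewise linear bijection of $\mathbb R$ which sends each $p_i$ to $p_i'$ and is the identity outside a bounded set. Apply it to $o$ and to all $p_i$, and translate the $s_i$ with $i\ge1$. ■

## 3. Proof of Theorem 1.1

Part (b) is contained in Proposition 2.1. For part (a) we encode real algebraic hypersurfaces in germs of $\mathbf K$. Given a polynomial $F$, we arrange gradients in $\mathbb R^3$ so that the planes they span have only certain prescribed triple intersections. Each triple intersection is described by one equation $u_j=0$, and the only relation among these functions is $\sum_j u_j=F$. At a point with $w_0=0$, the entire germ of $\mathbf K$ turns out to be governed by the $u_j$.

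For $\eta\in\mathbb R^7$ write $P_\gamma(\eta)=\sum_{|\alpha|=D}\gamma_\alpha\eta^\alpha$, and let $Z_\gamma$ be the zero set of $P_\gamma$ on the sphere $S^6$. Call $\gamma$ *admissible* if $Z_\gamma\neq\emptyset$ and the gradient of $P_\gamma$ does not vanish on $Z_\gamma$. Let $cZ$ denote the cone over $Z$.

**PROPOSITION 3.1** *Given $n\ge3$ and $D\geq 2$, one can compute a number $q$, a rational $\varepsilon>0$, and a map $\gamma\mapsto z_\gamma\in\mathbf K_{n,q}$, defined for $|\gamma|<\varepsilon$ by rational functions over $\mathbb Q$, with the following properties. The code $\mathcal X(z_\gamma)$ is constant, and for admissible $\gamma,\gamma'$:*

*(a) if a diffeomorphism of $S^6$ carries the sign of $P_\gamma$ to the sign of $P_{\gamma'}$, then $z_\gamma$ and $z_{\gamma'}$ are strongly equivalent;*

*(b) if $z_\gamma$ and $z_{\gamma'}$ are weakly equivalent, then $cZ_\gamma\times\mathbb R^l$ and $cZ_{\gamma'}\times\mathbb R^l$ have homeomorphic germs at the origin, for some $l$.*

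We first derive the theorem and its corollary, using three classical facts.

1. There is a computable sequence of finite presentations of groups $\Gamma_i$, each the fundamental group of a smooth homology 5-sphere, such that $\{i\mid\Gamma_i\text{ is trivial}\}$ is not recursive. This is due to Novikov; see Volodin, Kuznetsov and Fomenko (1974), and Nabutovsky and Weinberger (2000, Theorem 1).
2. Smooth homotopy spheres of dimension 5 or 6 are diffeomorphic to the standard ones. A compact contractible smooth 6-manifold with simply connected boundary is a disc (Milnor 1965, §9).
3. Every smooth homology 5-sphere bounds a compact contractible smooth manifold (Kervaire 1969, together with fact 2).

PROOF OF THEOREM 1.1(a). Given $i$, we search for a rational admissible $\gamma$ of even degree $D$ with two properties. First, $P_\gamma>0$ on the equator $\eta_7=0$. Second, the part $M$ of $Z_\gamma$ in the upper hemisphere is a homology 5-sphere with $\pi_1(M)\cong\Gamma_i$. These properties are semidecidable, by triangulating $M$ and enumerating isomorphisms of presentations.

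The search terminates. Indeed, doubling the contractible manifold of fact 3 embeds a homology sphere with group $\Gamma_i$ in $S^6$, and hence in the ball $|\eta'|<1/2$ of $\mathbb R^6$. It is the regular zero set of a smooth function that is positive outside this ball. Approximate the function in the $C^1$ norm on $|\eta'|\le2$ by a rational polynomial, add $|\eta'|^D$ for a large even $D$, and homogenize.

Put $P_{\gamma'}=(\eta_1^2+\dots+\eta_6^2)^{D/2}-\eta_7^D$. Scale $\gamma$ and $\gamma'$ by a positive rational number so that their norms are less than $\varepsilon$.

Suppose $\Gamma_i$ is trivial. By the van Kampen and Mayer–Vietoris theorems, the region bounded by $M$ in the upper hemisphere is contractible, so it is a disc. Thus $\{P_\gamma\le0\}$ and $\{P_{\gamma'}\le0\}$ are both unions of two disjoint smooth discs in $S^6$. By the disc theorem (Hirsch 1976, Chapter 8), a diffeomorphism of $S^6$ carries one union to the other. Hence $z_\gamma$ and $z_{\gamma'}$ are strongly equivalent.

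Conversely, suppose they are weakly equivalent. Then $c(M\sqcup M)\times\mathbb R^l$ and $c(S^5\sqcup S^5)\times\mathbb R^l$ have homeomorphic germs. In both spaces the axis $\{0\}\times\mathbb R^l$ is the set of non-manifold points, since it has codimension 6 and locally disconnects the space. So the homeomorphism preserves the axis.

In a conical product neighbourhood in the first space, the complement of the axis has the homotopy type of $M\sqcup M$. Inclusions between such complements are homotopy equivalences. The homeomorphism factors one of these inclusions through a space of the homotopy type of $S^5\sqcup S^5$. Hence $\Gamma_i$ is trivial.

An algorithm as in the theorem would therefore contradict fact 1. ■

PROOF OF COROLLARY 1.1. Triangulate $\mathbf K$ semialgebraically, compatibly with the sets $\{\mathcal G_0=I\}$. Points of one open simplex are equivalent by translations along it. So $\nu_n(q)$ is finite, and there is a bound $B$ such that equivalent points are always *$B$-equivalent*, that is, related by a map defined by a formula of length at most $B$ with real coefficients. For fixed $B$ this is a first-order relation.

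Suppose $n\ge3$ and $\nu=\nu_n(q)$ can be computed. By Tarski's procedure we find a $B$ for which there exist $\nu$ points such that every point of $\mathbf K$ is $B$-equivalent to one of them. These $\nu$ points must be pairwise inequivalent. Thus $y$ and $y'$ are semialgebraically equivalent if and only if they are $B$-equivalent to a common point, which is decidable. This contradicts Theorem 1.1(a). The case $n\le2$ is in Proposition 2.1. ■

The proof of Proposition 3.1 needs some preparation.

### Polygons

Let $\lambda=(\lambda_a)$ be a finite family of positive variables, called *slopes*. Let $m_1,\dots,m_L$ be monomials in $\lambda$ of a common degree, with $L$ even and $m_{L+1}:=m_1$. Put

$$S_i=m_1-m_2+\dots+(-1)^{i-1}m_i,\qquad Q=S_L .$$

Take two more positive variables $\kappa,\sigma$. The *guide lines* in the $(X,Y)$-plane are the lines $Y=\lambda_aX$ and the line $\ell:\ Y=\kappa X+\sigma$.

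We form a word in the guide lines by concatenating $L$ *stretches*. The $i$-th stretch begins with $\ell$. It continues with the slopes in the reduced fraction $m_i/m_{i+1}$, taken with multiplicity. Those of the numerator stand at odd positions of the word, and those of the denominator at even positions. Every stretch has odd length. So the length $N$ of the word is even, and the $i$-th stretch begins at a position $j_i\equiv i\pmod 2$.

Let $Y=\alpha_jX+\beta_j$ be the line at position $j$, and put $\pi_j=\prod_{h\le j}\alpha_h^{(-1)^{h-1}}$. Then $\pi_0=\pi_N=1$. For $j$ in the $i$-th stretch,

$$\pi_j=\kappa\,m_1/\omega_j\quad(i\text{ odd}),\qquad \pi_j=m_1/\omega_j\quad(i\text{ even}).\tag{1}$$

Here the Laurent monomial $\omega_j$ runs from $m_i$ to $m_{i+1}$ along the stretch. At each step one exponent changes by $1$, and every exponent changes monotonically.

Given numbers $t_1,\dots,t_N$, put $t_0=t_N$. The $j$-th *edge line* is $X=t_j$ for even $j$ and $Y=t_j$ for odd $j$. The *corner* $c_j=(X_j,Y_j)$ is the intersection of the edge lines $j-1$ and $j$. With $\tau=\sigma/(\kappa m_1)$, define the *defects*

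$$u_j=\frac{t_{j-1}}{\pi_{j-1}}-\frac{t_j}{\pi_j}+\begin{cases}(-1)^{i-1}\tau m_i&\text{if }j=j_i\text{ for some }i,\\ 0&\text{otherwise.}\end{cases}$$

By (1), $u_j=(\alpha_jX_j+\beta_j-Y_j)/\pi_j$ for odd $j$, and $u_j=(Y_j-\alpha_jX_j-\beta_j)/\pi_{j-1}$ for even $j$. So $u_j=0$ means that $c_j$ lies on the guide line at position $j$. We call this guide line and the two edge lines the three lines *assigned* to $c_j$. Summing the defects gives

$$u_1+\dots+u_N=\tau\,Q(\lambda).\tag{2}$$

All defects vanish if and only if $Q(\lambda)=0$ and

$$t_j=\pi_j\,(t_0+\tau S_i)\qquad\text{for }j\text{ in the }i\text{-th stretch}.\tag{3}$$

Consider such a polygon, with $t_0$ so large that all $t_j$ are positive. Identify $(X,Y)$ with $(X,Y,1)\in\mathbb R^3$. We describe the edge and guide lines by vectors, called *anchors*.

The first three anchors are the *centres* $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. Projectively, $\ell$ contains no centre, and each other edge or guide line contains exactly one. We place two further anchors on $\ell$ and one on each of the other lines, all in the open positive quadrant. We choose them so that each corner lies in the open cone spanned by the two anchors of each of its assigned lines. Each of these anchors can still slide in an open interval of its line.

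A nearby configuration $\mathbf a$ of vectors in $\mathbb R^3$ has the following coordinates. Let $A$ be the matrix of its three centres. After applying $A^{-1}$, every other anchor has a scale and a position in the plane. The positions amount to $t_1,\dots,t_N,\lambda,\kappa,\sigma$ and one sliding coordinate per anchor. Finally, replace $t_1,\dots,t_N$ by $t_0,u_1,\dots,u_{N-1}$. This gives local coordinates

$$(u_1,\dots,u_{N-1},\ \lambda,\ \theta),\tag{4}$$

where $\theta$ consists of $t_0,\kappa,\sigma,A$, the scales and the sliding coordinates. The change of coordinates and its inverse are rational over $\mathbb Q$. The equation $u_j=0$ says that the three planes assigned to $c_j$ contain a common nonzero vector.

### General position

**LEMMA 3.1** *Given $F\in\mathbb Z[\xi_1,\dots,\xi_d]$ with $F\ne0$ and $F(0)=0$, one can compute a list of monomials and a rational anchor configuration $\mathbf a^*$ with vanishing defects such that:*

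*(a) any three anchors are linearly independent;*

*(b) if three lines, each joining two anchors, pass through a point of the projective plane that is not an anchor, then they are the three lines assigned to a corner;*

*(c) after dividing all defects by a rational function that is regular and nonzero at $\mathbf a^*$, there are local coordinates $(u_1,\dots,u_{N-1},\xi,\theta)$, birational over $\mathbb Q$, with $\xi(\mathbf a^*)=0$ and*

$$u_1+\dots+u_N=F(\xi).\tag{5}$$

PROOF. Choose distinct primes $\lambda_0^*,\dots,\lambda_d^*,\kappa^*$, and let $\sigma^*=1$. Put

$$\xi_a=\frac{\lambda_a}{\lambda_0}-\frac{\lambda_a^*}{\lambda_0^*},\qquad Q=(\lambda_0-\lambda_1)(\lambda_0^*\lambda_0)^{\deg F}F(\xi).$$

Then $Q$ is a homogeneous integer polynomial of degree $E=\deg F+1$ with $Q(1,\dots,1)=0$. So it is an alternating sum of $2s$ monomials. By adding a cancelling pair we make $s$ odd.

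Let $L=6s$, and put these monomials at the positions $1,4,7,\dots$ of the list. For every other position $i\le3s$ introduce a new slope $\rho_i$, called a *mask*, and put $m_i=m_{i+3s}=\rho_i^E$. The masks cancel because $3s$ is odd, so $S_L=Q$. Now (c) follows from (2) and (4), with $\lambda_0$ and the masks included in $\theta$.

Substitute the chosen values for $\lambda_0,\dots,\lambda_d,\kappa,\sigma$, and keep $t_0$ and the masks as indeterminates. Distinct Laurent monomials in the slopes and $\kappa$ remain distinct, and $S_L=0$. Thus $S_{i'}-S_i$ is, up to sign, an alternating sum over a cyclic interval of the list of length at most $3s$. Such an interval contains no mask twice. Consequently:

$(*)$ *If $i\ne i'$, then $S_{i'}-S_i\not\equiv0$. If their cyclic distance is at least 3, then $S_{i'}-S_i$ has two different mask terms.*

We determine which incidences hold identically for the numbers (3). Let $j$ and $j'$ lie in the stretches $i$ and $i'$.

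*Case 1: $t_{j'}\equiv t_j$.* Then $\pi_{j'}=\pi_j$, and $i=i'$ by $(*)$. Monotonicity of the exponents gives $j=j'$.

*Case 2: $t_{j'}\equiv\lambda_at_j$ for some slope $\lambda_a$ (possibly a mask), with $j$ even and $j'$ odd.* Again $i=i'$, and $\omega_j=\lambda_a\omega_{j'}$. By monotonicity, $j$ and $j'$ are consecutive, and $Y=\lambda_aX$ is assigned to their corner.

*Case 3: $t_{j'}\equiv\kappa t_j+\sigma$, with $j$ even and $j'$ odd.* Comparing the coefficients of $t_0$ shows that $i'$ is odd, $i$ is even, and $\omega_j=\omega_{j'}=:\omega$. The remaining terms give $S_{i'}-S_i=\omega$. By $(*)$ and parity, the two stretches are cyclically adjacent. Then $\omega$ is the monomial at which one stretch ends and the other begins. So $j$ and $j'$ are cyclically consecutive, and $\ell$ is assigned to their corner.

Call the edge lines, the guide lines and the three lines joining the centres *fixed lines*. Consider three fixed lines through a point other than a centre. At least one is an edge line, because $\sigma\neq0$ and $\kappa$ differs from every slope. If exactly one is an edge line, the incidence is not identical, since only this line moves with $t_0$. If two are edge lines, they meet in the positive quadrant, so the third is a guide line and Case 2 or 3 applies.

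We can therefore find positive rational masks and a large rational $t_0$, outside finitely many hypersurfaces, for which the fixed lines are distinct and satisfy (b).

Now place the sliding anchors one at a time, at rational points. Call a line *old* if it is fixed or joins two earlier anchors. Let the new anchor avoid all old lines except its own. Let it also avoid every line that joins an earlier anchor off its own line to another intersection point of old lines. This excludes finitely many positions. The first condition gives (a), since the anchor's own line contains at most one earlier anchor. The second ensures that no new triple point arises away from the anchors. ■

### Moving the objective gradient

Write $u=(u_1,\dots,u_N)$, normalized as in (5).

**LEMMA 3.2 (Lifting Lemma)** *For a sufficiently small ball $U$ around $\mathbf a^*$ there is a locally Lipschitz semialgebraic map $\Phi:\mathbb R^3\times U\times U\to\mathbb R^3$ with the following properties. Each $\Phi(\cdot,\mathbf a,\mathbf a')$ is positively homogeneous and differs from the identity by a map with Lipschitz constant at most $1/2$. If $u(\mathbf a)=u(\mathbf a')$, then for all $v$ and $I$,*

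$$v\in\operatorname{cone}(\mathbf a_I)\iff\Phi(v,\mathbf a,\mathbf a')\in\operatorname{cone}(\mathbf a'_I).$$

PROOF. By Lemma 3.1(a), the determinants of triples of anchors have constant nonzero signs on a small $U$. By Carathéodory's theorem and Cramer's rule, it suffices to preserve the signs of the forms $\det(v,\mathbf a_i,\mathbf a_h)$.

Fix a unit vector $v^*$. We first construct a map $\Phi_{v^*}$, equal to the identity for $\mathbf a=\mathbf a'$, that preserves the signs of those forms which vanish at $(v^*,\mathbf a^*)$. Lemma 3.1 leaves three cases.

*At most two forms vanish.* Complete them by constant linear forms to a basis of linear forms. Take the linear map that preserves the values of these three forms.

*The vector $\pm v^*$ points to a corner $c_j$.* In the coordinates $(X,Y,Z)=A^{-1}v$, the three vanishing forms are nonzero multiples of the three bracketed expressions in the identity

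$$[Y-\alpha_jX-\beta_jZ]=[Y-Y_jZ]-[\alpha_j(X-X_jZ)]+u_j\,\vartheta Z .$$

Here $\vartheta$ is a nonvanishing rational function on $U$. Take the linear map that preserves the values of the two brackets on the right and of $\vartheta Z$. If $u_j(\mathbf a)=u_j(\mathbf a')$, it preserves the left side as well.

*The vector $\pm v^*$ points to an anchor $\mathbf a_i^*$.* The planes through $\mathbf a_i$ and the other anchors cut $\mathbb R^3$ into wedges $\mathbb R\mathbf a_i+\operatorname{cone}(\pm\mathbf a_h,\pm\mathbf a_{h'})$. Their cyclic order is constant on $U$. On each wedge take the linear map that sends $\mathbf a_i,\mathbf a_h,\mathbf a_{h'}$ to $\mathbf a'_i,\mathbf a'_h,\mathbf a'_{h'}$. These maps agree on common boundaries.

In each case $\Phi_{v^*}$ is locally Lipschitz in all its arguments, and $\Phi_{v^*}-\mathrm{id}$ has Lipschitz constant $O(|\mathbf a-\mathbf a'|)$ in $v$.

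Choose a spherical cap around $v^*$ on whose closure the other forms do not vanish for $\mathbf a=\mathbf a^*$. Take a finite cover of $S^2$ by such caps and a subordinate semialgebraic Lipschitz partition of unity $(\chi_{v^*})$. Put

$$\Phi(v,\mathbf a,\mathbf a')=\sum_{v^*}\chi_{v^*}(v/|v|)\,\Phi_{v^*}(v,\mathbf a,\mathbf a'),\qquad \Phi(0,\mathbf a,\mathbf a')=0 .$$

If $U$ is small and $u(\mathbf a)=u(\mathbf a')$, each $\Phi_{v^*}$ preserves all signs over its cap. A set of vectors with prescribed signs is convex, so $\Phi$ preserves all signs too. Shrinking $U$ gives the Lipschitz bound. ■

**LEMMA 3.3** *Let $\gamma,\gamma'$ satisfy the hypothesis of Proposition 3.1(a). Then there is a semialgebraic bi-Lipschitz homeomorphism germ $H$, from $(0,\gamma)$ to $(0,\gamma')$, that preserves the function $F(\eta,\tilde\gamma)=P_{\tilde\gamma}(\eta)$.*

PROOF. Approximate the given diffeomorphism in the $C^1$ norm by a polynomial map followed by radial projection. This gives a semialgebraic analytic diffeomorphism $\varphi$ of $S^6$.

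Take a semialgebraic analytic tubular neighbourhood $Z_{\gamma'}\times(-1,1)$ of $Z_{\gamma'}$. For small $\delta$, the hypersurfaces $\varphi(Z_{\gamma+\delta})$ and $Z_{\gamma'+\delta}$ are graphs in it of small functions $k_\delta$ and $k'_\delta$. Let $\chi$ be a semialgebraic $C^2$ function with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Compose $\varphi$ with

$$(\zeta,t)\mapsto\big(\zeta,\ t+\chi(t)(k'_\delta-k_\delta)(\zeta)\big).$$

We obtain a semialgebraic $C^2$ family of diffeomorphisms $\varphi_\delta$ that match the zero sets. They also match the signs, being close to the given diffeomorphism.

Since the zeros are regular, $\psi_\delta=P_{\gamma+\delta}/(P_{\gamma'+\delta}\circ\varphi_\delta)$ extends to a positive $C^1$ function of $\delta$ and $\zeta\in S^6$. For $r\ge0$ put

$$H(r\zeta,\gamma+\delta)=\big(r\,\psi_\delta(\zeta)^{1/D}\varphi_\delta(\zeta),\ \gamma'+\delta\big).$$

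Then $F\circ H=F$. Both $H$ and its inverse are $C^1$ for $\eta\ne0$, and their first components are positively homogeneous of degree one in $\eta$. So both are locally Lipschitz. ■

### Proof of Proposition 3.1

By Lemma 2.2 we may take $n=3$, since the additional Euclidean factors play no role in what follows.

Apply Lemma 3.1 to $F(\eta,\gamma)=P_\gamma(\eta)$, with $\xi=(\eta,\gamma)$, and let $q$ be the number of anchors. Choose $U$ as in Lemma 3.2. Shrink it so that the coordinates are valid on $U$, all anchors have positive coordinate sum, and every corner with $u_j=0$ lies in its three open cones. For a bounded length of the formula defining $\Phi$, all these requirements are first-order. So a suitable rational radius can be found by search.

Let $\mathbf a(\gamma)$ be the configuration with $u_1=\dots=u_{N-1}=0$, $\xi=(0,\gamma)$ and $\theta=\theta(\mathbf a^*)$. Compute $\varepsilon$ such that $\mathbf a(\gamma)\in U$ for $|\gamma|<\varepsilon$. We use the anchors as the gradients $w_1,\dots,w_q$ and write jets as $(b,w_0,\mathbf a)$. Put

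$$z_\gamma=(0,0,\mathbf a(\gamma)).$$

MFCQ holds with $v=(1,1,1)$, and $\mathcal X(z_\gamma)=(\mathcal G,\{\emptyset\})$.

(a) Let $H$ be as in Lemma 3.3. Define $\mathbf a\mapsto\mathbf a'$ by replacing $\xi$ with $H(\xi)$ and keeping $u_1,\dots,u_{N-1},\theta$. By (5), $u(\mathbf a')=u(\mathbf a)$. By Lemma 3.2, the map

$$(b,w_0,\mathbf a)\mapsto(b,\Phi(w_0,\mathbf a,\mathbf a'),\mathbf a')$$

is a strong equivalence.

(b) Put $R=\{b=0,\ w_0=0,\ u=0\}$. By (5), $R$ is the product of $\{F=0\}$ and the $\theta$-space. The manifolds $Z_{\gamma+\delta}$ form a trivial family for small $\delta$. So $R$ at $z_\gamma$ is homeomorphic to $cZ_\gamma\times\mathbb R^l$ at the origin. It remains to show that a weak equivalence preserves $R$.

By Lemmas 2.1 and 3.1(a), the complement of the crease set near $z_\gamma$ is the disjoint union of the relatively open sets

$$O_I=\Big\{\mathcal G_0=I,\ \ w_0=\sum_{i\in I}\mu_i\mathbf a_i\ \text{ with all }\mu_i>0\Big\},\qquad|I|\le3 .$$

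Each $O_I$ is parametrized by an open orthant times $U$. Hence it has a nonempty connected trace on arbitrarily small neighbourhoods of $z_\gamma$, and its closure is $C_I$. The same holds at $z_{\gamma'}$. A weak equivalence therefore permutes the germs of the $O_I$, and hence those of the $C_I$ with $|I|\le3$.

Call a level set of $z\mapsto\{I\mid z\in C_I,\ |I|\le3\}$ an *atom*. A weak equivalence maps germs of atoms to germs of atoms. So it suffices to prove that, near $z_\gamma$, the set $R$ is the intersection of the closures of all atoms adherent to $z_\gamma$.

The atom containing $z_\gamma$ is $\{b=0,\ w_0=0\}$. For a corner $c_j$ let $I_1,I_2,I_3$ be the anchor pairs of its assigned lines, and put

$$W_j=(C_{I_1}\cap C_{I_2}\cap C_{I_3})\setminus C_\emptyset\ \subset\ \{u_j=0\}.\tag{6}$$

Starting from $z_\gamma$, let $w_0$ run through the positive multiples of the corner vector. These points lie in one atom, which is adherent to $z_\gamma$ and contained in $W_j$. Thus the intersection is contained in $R$.

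Conversely, let $(0,0,\tilde{\mathbf a})\in R$ be near $z_\gamma$, and let $(b^h,w_0^h,\mathbf a^h)\to z_\gamma$ be a sequence in some atom. Since $\gamma$ is admissible, $F$ takes both signs arbitrarily close to each of its zeros near $(0,\gamma)$. By (5), $u$ therefore maps every neighbourhood of $\tilde{\mathbf a}$ onto a neighbourhood of $0$. So there are $\tilde{\mathbf a}^h\to\tilde{\mathbf a}$ with $u(\tilde{\mathbf a}^h)=u(\mathbf a^h)$ for large $h$. By Lemma 3.2, the points $(b^h,\Phi(w_0^h,\mathbf a^h,\tilde{\mathbf a}^h),\tilde{\mathbf a}^h)$ lie in the same atom, and they converge to $(0,0,\tilde{\mathbf a})$. ■

## 4. Proof of Theorem 1.2

We use the polygons of Section 3 with a different list of monomials. Each variable of $F$ is split into many shares, and masks hide the partial sums $S_i$. General position is not needed. We may assume that $k\ge n$ and that $\mathcal Y$ includes the tests of $\mathcal X$.

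### The configuration

Put $E=\deg F+1$ and $k'=2E(4k+1)+k+1$. Take a slope $\lambda_0$ and slopes $\lambda_{a1},\dots,\lambda_{ak'}$ for $1\le a\le d$, called *shares*. Put

$$\xi_a=\frac{\lambda_{a1}+\dots+\lambda_{ak'}}{\lambda_0}-1,\qquad Q=(\lambda_0-\lambda_{11})\,\lambda_0^{\deg F}F(\xi).$$

The factor in front of $F$ is positive where $\xi=0$. Since $Q(1,\dots,1)=0$, we can write $Q=\sum_{h=1}^s(m_h^+-m_h^-)$ with monomials of degree $E$.

Introduce a mask $\rho_{hh'}$ for every ordered pair $h\ne h'$. Our list consists of $s$ *blocks*. Block $h$ contains $m_h^+,m_h^-$, followed by the pairs $\rho_{hh'}^E,\rho_{h'h}^E$ for $h'\ne h$. Its alternating sum is

$$B_h=m_h^+-m_h^-+\sum_{h'\ne h}\big(\rho_{hh'}^E-\rho_{h'h}^E\big),$$

and $\sum_hB_h=Q$. Fix positive slopes with $\xi=0$, a polygon (3) in the positive quadrant, and anchors for it. We now define a point $z^*\in\mathbf K$, and a set $R\subset\mathbf K$ in a small semialgebraic neighbourhood of $z^*$.

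*Case $n=3$.* The constraint gradients are the anchors, and $z^*$ has $b=0$ and $w_0=0$. Put $R=\{b=0,\ w_0=0,\ u=0\}$. With $W_j$ as in (6), we have near $z^*$

$$R=\bigcap_IC_I\ \cap\ \bigcap_j\overline{W_j}.\tag{7}$$

Indeed, $\bigcap_IC_I=\{b=0,\ w_0=0\}$ and $W_j\subset\{u_j=0\}$. From any point of $R$ we enter $W_j$ by moving $w_0$ along the corner vector.

*Case $n=4$.* Let $v_1,\dots,v_q\in\mathbb R^3$ be the corners and the negatives of the anchors. Define $z^*$ by $b=0$, $w_0=(0,1)$ and $w_i=(v_i,1)$. Near $z^*$ write $w_i=(v_i,0)+s_iw_0$, where $s_i>0$. As in Günzel, Jongen and Hirabayashi (1994), $w_0\in\operatorname{cone}(w_I)$ if and only if $0\in\operatorname{conv}(v_I)$.

Consider the triples formed by a corner and the two anchors of an assigned line. Let $R$ be the set where $b=0$ and all these triples of vectors $v_i$ are linearly dependent. Near $z^*$, and for $b=0$, such a triple is dependent if and only if it belongs to $\mathcal J$. Hence

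$$\text{the class of }\mathcal X\text{ through a point of }R\text{ is locally contained in }R.\tag{8}$$

The equations of $R$ say that $b=0$, that $u=0$, and that each corner vector is a positive multiple of the intersection point of its two edge lines. We add these multiples, $w_0$ and the $s_i$ to $\theta$.

*Case $n>4$.* Apply Lemma 2.2 repeatedly to the preceding case, and add the new free coordinates to $\theta$. Property (8) persists.

In all cases, by (2) and (4), $R$ is the set $\{F(\xi)=0\}$ in a smooth semialgebraic submanifold with coordinates $(\lambda,\theta)$. The functions $\xi_a$ have independent differentials there. So $R_0=R\cap\{\xi=0\}$ is a manifold, and at each of its points $R$ is diffeomorphic with $V\times\mathbb R^l\times\{0\}$ at the origin.

### Hiding the singularity

**LEMMA 4.1** *Let $T\subset\mathcal G$ with $|T|\le k$. Near each point of $R_0$ there is a continuous retraction $R\to R_0$ that leaves $w_0$ and all $w_i$ with $i\in T$ unchanged.*

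PROOF. We keep $\theta$ fixed, and with it $w_0$. On $R$, each $w_i$ depends only on $\theta$ and on either one slope or at most two of the numbers $t_j$. By (1) and (3), a number $t_j$ in the $i$-th stretch depends only on $\theta$, on $S_i$, and on the variables in $m_1,m_i,m_{i+1}$.

We mark the following blocks as *touched*: the first block; the blocks containing the list positions $i$ and $i+1$, for each $t_j$ needed for $T$; and block $h$, whenever a mask $\rho_{hh'}$ is itself the slope needed for a member of $T$. At most $4k+1$ blocks are touched.

Freeze $\lambda_0$, all variables occurring in touched blocks, and the at most $k$ slopes needed directly. Fewer than $k'$ shares are frozen. For each $a$, choose an unfrozen share of $\xi_a$ and subtract $\lambda_0\xi_a$ from it. This makes $\xi=0$.

Let $\Delta_h$ be the resulting change in $m_h^+-m_h^-$. It vanishes for touched blocks. Moreover $\sum_h\Delta_h=0$, because $Q=0$ both before and after the change.

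If there are untouched blocks, fix one of them, $h_0$. For every other untouched $h$, replace $\rho_{hh_0}$ by $(\rho_{hh_0}^E-\Delta_h)^{1/E}$. These masks are not frozen, and near $R_0$ all slopes remain positive. The replacement restores $B_h$ for $h\ne h_0$. It also restores $B_{h_0}$, since $\sum_h\Delta_h=0$.

Thus all block sums, and all entries of touched blocks, are unchanged. So the required $S_i$ are unchanged, and with them the required $t_j$. The map is continuous and is the identity on $R_0$. ■

### Completion of the proof

Let $r\ge1$ bound the order of the derivatives used by $\mathcal Y$. The reduced jet is a coordinate projection of the full $r$-jet, in which we include the base point. Let $\hat R$ and $\hat R_0$ be the preimages of $R$ and $R_0$ under this projection. Extend the retraction of Lemma 4.1 by the identity in the remaining coordinates. It then leaves all arguments of $\mathcal Y_T$ unchanged.

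A semialgebraic function with finitely many values on a semialgebraic manifold is locally constant on an open dense subset. So there is an open dense $\Omega\subset\hat R_0$ on which all $\mathcal Y_T|_{\hat R_0}$ are locally constant. Using for each $T$ its own retraction, we see that $\mathcal Y$ is constant on $\hat R$ near each point of $\Omega$.

Put $p=q+n(q+1)$. Let $\mathcal F$ be the set of data for which $j^1$ takes the value $z^*$ submersively at some point. It is $C^2$-open and contains $\mathcal L_{n,q}$. Consider the subset of $\mathcal F$ for which $j^1$ is a submersion at some point $z$ whose $r$-jet lies in $\Omega$.

This subset is dense, because any nearby $r$-jet can be attained by a small compactly supported perturbation. It is open, because nearby data attain the same value of $j^1$ at a nearby point, whose $r$-jet is a nearby element of $\hat R_0$.

For such data, pull $R$ back by the submersion $j^1$ near $z$. Assertion (a) follows at once. For $n\ge4$, the code $\mathcal X$ is constant on $R$ by (a), so (8) gives (c).

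Finally, the unions of pieces of a regular partition include the sets $\{\mathcal G_0=I\}$ and are preserved by closures and Boolean operations. Near $z$ these operations commute with the pull-back. By Lemma 2.1(a), assertion (b) now follows from (7) for $n=3$ and from (c) for $n\ge4$. ■

**REMARK 4.1** *In both theorems the points constructed for $n=3$ have $D_xf=0$, whereas those for $n\ge4$ have $D_xf\ne0$. The number of constraints must be allowed to grow: for fixed $q$ there are only finitely many equivalence classes, and a $q$-local code can test all constraints at once. For fixed $n$ and $F$, the numbers $p$ and $q$ in Theorem 1.2 are bounded by a polynomial in $k$.*
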